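\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,bm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{prob}{Problem}

\def\0{\bm{0}} \def\a{\bm{a}} \def\b{\bm{b}} \def\e{\bm{e}} \def\k{\bm{k}}
\def\p{\bm{p}} \def\q{\bm{q}} \def\u{\bm{u}} \def\x{\bm{x}} \def\y{\bm{y}}
\def\z{\bm{z}} \def\A{\bm{A}} \def\B{\bm{B}} \def\D{\bm{D}} \def\F{\bm{F}}
\def\I{\bm{I}} \def\K{\bm{K}} \def\L{\bm{L}} \def\M{\bm{M}} \def\N{\bm{N}}
\def\R{\bm{R}} \def\T{\bm{T}} \def\U{\bm{U}} \def\V{\bm{V}} \def\W{\bm{W}}
\def\X{\bm{X}} \def\Y{\bm{Y}} \def\Z{\bm{Z}} \def\Pib{\bm{\Pi}}
\def\DC{\mathcal{D}} \def\IC{\mathcal{I}} \def\JC{\mathcal{J}}
\def\SC{\mathcal{S}} \def\Real{\mathbb{R}} \def\eu{\mathrm{e}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
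\DeclareMathOperator{\diag}{diag}

\title{Ellipsoidal Exchange for Finding a Basis Matrix
Under Volume Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ellipsoidal rounding finds the $r$ basis columns of a data matrix precisely
when the weight vectors of the other columns lie in the open unit ball.
We ask whether the ball is essential. It cannot simply be enlarged:
the problem becomes NP-hard for the $p$-norm ball with any $p>2$.
Its shape, however, is inessential. We give a deterministic polynomial-time
algorithm that finds the basis, also under noise, when the weight vectors
lie in an arbitrary unknown origin-centered ellipsoid inside a cube of small
constant size. The algorithm applies more generally to any matrix whose $r$
columns of maximum volume remain optimal when columns are rescaled by factors
up to $\gamma$. Once $\gamma$ exceeds an absolute constant, it misses at most
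$r\exp(-\Omega(\gamma^2))$ of these columns. It is therefore exact for
$\gamma$ of order $\sqrt{\log r}$. In comparison, ellipsoidal rounding needs
order $r^{1/2}$ to return the basis, and order $r^{1/4}$ just to keep the
basis among its candidates. For some constant $\gamma>1$, no polynomial-time
algorithm is exact unless $\mathrm{NP}=\mathrm{RP}$.
\end{abstract}

\section{Introduction}

This paper studies the identification of the basis columns in a data matrix
\begin{equation}\label{Eq: model}
 \M=\F(\I,\K)\Pib+\N\in\Real^{d\times m}.
\end{equation}
The {\it basis matrix} $\F$ has $r$ linearly independent columns,
the {\it weight matrix} $\K$ has $\ell=m-r$ columns $\k_1,\ldots,\k_\ell$,
$\Pib$ is a permutation matrix, and $\N$ is noise. With $\F$ and $\K$
nonnegative, this is the noisy separable model of nonnegative matrix
factorization (NMF) \cite{AGKM}.

Mizutani \cite{Miz} proposed {\it ellipsoidal rounding} (ER) for this model.
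ER reduces the data to dimension $r$ by a singular value decomposition (SVD),
draws the origin-centered minimum-volume enclosing ellipsoid (MVEE),
and returns the points on its boundary. Corollary~1 of \cite{Miz} points out
that nonnegativity is not what makes this work. Without noise, it is enough
that
\begin{equation}\label{Eq: ball}
 \mu(\K)=\max_i\|\k_i\|_2<1 .
\end{equation}

Under (\ref{Eq: ball}), the basis vectors span a larger volume than any other
$r$ columns. But the same is true if the weight vectors lie in {\it any}
origin-centered ellipsoid inside the cube $(-1,1)^r$, and such an ellipsoid
can be almost $\sqrt r$ times longer than the ball. The data then still
determine the basis, although ER may fail. Can the basis be found efficiently
without knowing the ellipsoid? Can it be found if we know only that it wins
the comparison of volumes by a margin?

A natural margin is insensitivity to the normalization of the data points.
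Call a set $\SC^*$ of $r$ column indices {\it $\gamma$-stable} if it is the
unique $r$-set of maximum volume whenever the columns are multiplied by
arbitrary factors in $[1,\gamma]$. This is the stability notion of Bilu and
Linial \cite{BL}, applied to volume.

\begin{prob}\label{Prob: main}
Given a matrix $\M$ and an integer $r\le\rank(\M)$ such that $\M$ has a
$\gamma$-stable set $\SC^*$ of $r$ columns, find $\SC^*$.
\end{prob}

We present a deterministic polynomial-time algorithm, {\it ellipsoidal
exchange} (EE). Theorem~\ref{Theo: main} shows that, for $\gamma\ge10^4$,
it misses at most $r\exp(-\gamma^2/300)$ indices of $\SC^*$.
Thus, it solves Problem~\ref{Prob: main} for
\[
 \gamma\ge\max\{10^4,\sqrt{300\ln r}\,\}.
\]
The rank of $\M$ may exceed $r$, and no dimension reduction is performed.
For the question about ellipsoids, the dependence on $r$ disappears.
Theorem~\ref{Theo: noise} shows that EE identifies the basis in
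(\ref{Eq: model}), up to an explicit noise level, whenever the weight vectors
lie in an origin-centered ellipsoid inside $(-10^{-4},10^{-4})^r$.
The constants are not optimized, and the contribution is a theoretical one.

We also determine what ER itself can do. In \cite{Miz}, ER serves in practice
as a filter whose output is passed to a second algorithm.
Theorem~\ref{Theo: filter} shows that the stability needed for this filter
to keep every basis vector is of order exactly $r^{1/4}$.
Finally, Theorems~\ref{Theo: ball} and~\ref{Theo: hard} give limits that
apply to every polynomial-time algorithm.

Section~\ref{Sec: outline} outlines EE and compares it with earlier methods.
Section~\ref{Sec: review} collects known tools.
Section~\ref{Sec: analysis} contains the main analysis, and
Section~\ref{Sec: implementation} bounds the running time.
Section~\ref{Sec: limits} treats the limits of ER and the hardness results,
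and Section~\ref{Sec: concluding} lists what remains open.

\subsection{Notation and Symbols}

We write $\sigma_j(\A)$ for the $j$th largest singular value, which is zero
for $j>\rank(\A)$. The trace norm is $\|\A\|_*=\sum_j\sigma_j(\A)$, and
$\A^+$ is the pseudoinverse. The symbols $\A(\JC)$, $\A_{\IC}$ and
$\A_{\IC\JC}$ denote the submatrices with columns $\JC$, with rows $\IC$,
and with both restrictions. The unit vectors are $\e_i$, and $\eu$ is Euler's
number. For a vector $\p$, let $\p^{\IC}=\prod_{i\in\IC}p_i$ and
$E_j(\p)=\sum_{|\IC|=j}\p^{\IC}$. If $\p\ge\0$, then
$E_j(\p)\le\|\p\|_1^j/j!$.

Throughout, $1\le r<m$ and $\ell=m-r$. Let
\[
 \DC=\{(\p,\q)\in\Real^r_+\times\Real^\ell_+:\ \|\p\|_1\le1,\ \|\q\|_1\le1\}.
\]
For $\T\in\Real^{r\times\ell}$ and $(\p,\q)\in\DC$, we put
$\T[\p,\q]=\diag(\p)^{1/2}\,\T\,\diag(\q)^{1/2}$.

\section{Outline of the Algorithm and Comparison with Earlier Methods}
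\label{Sec: outline}

\subsection{Preliminaries}

For a set $\SC$ of $r$ column indices, let
$\vol(\SC)=\det(\M(\SC)^\top\M(\SC))^{1/2}$. We call $\SC$ a {\it basic set}
if $\vol(\SC)>0$. Its weight matrix is
\[
 \T(\SC)=\M(\SC)^+\M(\bar\SC),
\]
with rows indexed by $\SC$ and columns by the complement $\bar\SC$.
If $\N=\0$ in (\ref{Eq: model}) and $\SC^*$ indexes the basis vectors,
then $\T(\SC^*)=\K$.

Two parameters will take the place of $\mu$. The first, $\beta(\T)$, is the
least $b$ such that some origin-centered ellipsoid, possibly flat, contains
the columns of $\T$ and lies in $[-b,b]^r$. Equivalently, $\T=\U\V$ where
the rows of $\U$ have 2-norm at most $b$ and the columns of $\V$ have 2-norm
at most $1$. This is the factorization norm usually denoted by $\gamma_2$
\cite{LSS,MNT}. The second parameter is defined for a basic set $\SC^*$ by
\begin{equation}\label{Eq: nu}
 \nu=\max_{|\SC|=r,\ \SC\ne\SC^*}
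 \left(\frac{\vol(\SC)}{\vol(\SC^*)}\right)^{1/|\SC\setminus\SC^*|}.
\end{equation}
The rescaling that favors $\SC$ most multiplies the columns in
$\SC\setminus\SC^*$ by $\gamma$ and leaves the others alone.
Hence, $\SC^*$ is $\gamma$-stable if and only if $\nu<1/\gamma$.

If $\rank(\M)=r$ and $\K=\T(\SC^*)$, then $\nu$ is the largest value of
$|\det\K_{\IC\JC}|^{1/|\IC|}$ over the square submatrices of $\K$, and
\begin{equation}\label{Eq: chain}
 \nu\le\beta(\K)\le\mu(\K)\le\sqrt r\,\nu .
\end{equation}
These facts follow from Lemmas~\ref{Lemm: exchange} and~\ref{Lemm: beta}
below; the last inequality holds because every entry of $\K$ is at most
$\nu$ in absolute value.

\subsection{Outline of the Algorithm}

EE maintains a basic set $\SC$. A large minor of $\T=\T(\SC)$ describes an
exchange of columns that increases the volume. To find one, EE maximizes
\begin{equation}\label{Eq: Phi}
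 \Phi_s(\p,\q)=\sum_{j\ge s}\sigma_j(\T[\p,\q])
\end{equation}
over $\DC$, for each $s$. These functions are concave. For $s=1$, the maximum
equals $\beta(\T)$ \cite{LSS}, so the problem is dual to fitting an ellipsoid
between the weight vectors and a cube. For larger $s$, the $s-1$ leading
directions are ignored.

Suppose that $\SC$ has $k$ wrong indices. We show that stability has two
effects. It forces $\T$ to have a $k$-by-$k$ block with at least $k/3$
singular values of order $1/\nu$ or more, so that the maximum of $\Phi_s$ is
large for $s=\lceil k/6\rceil$. It also makes $\T$ differ in rank by at most
$2k$ from a matrix with small minors, so that the terms with $j>3k$ contribute
little. At a maximizer, the value must therefore come from the indices
between $k/6$ and $3k$. These indices are all of the same order, and
a large $s$-by-$s$ minor can then be extracted with only a constant loss
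per column.

\subsection{Related Work}

\begin{itemize}
\item {\bf MVEE methods.}
Besides ER, Gillis and Vavasis \cite{GV} used the MVEE to precondition the
successive projection algorithm; see \cite{BG} for a recent analysis.
These works assume weight vectors in the unit simplex, and hence in the
closed unit ball.

\item {\bf Greedy and exchange methods.}
Maximizing the volume is NP-hard, and the greedy algorithm approximates it
within a factor $r!$ \cite{CM}. Single exchanges underlie the strong
rank-revealing QR factorization \cite{GE}. Recent studies of these two
approaches include \cite{IS,OK}. Anari and Vuong \cite{AV} use local search
to approximate the largest $k$-by-$k$ minor within $k^{O(k)}$.

\item {\bf Convex relaxations.}
Nikolov \cite{Nik} rounds the dual of an enclosing ellipsoid problem and
approximates the maximum volume within $\eu^{r/2+o(r)}$.
Matou\v{s}ek, Nikolov and Talwar \cite{MNT} show that $\beta(\T)$ is within
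$O(\log r)$ of $\max|\det\T_{\IC\JC}|^{1/|\IC|}$. Their work is the closest
to ours in technique. The passage from weighted singular values to minors
in Lemma~\ref{Lemm: minor} is theirs. The concavity of $\Phi_s$ is a case
of Uhlmann's theorem on partial fidelities \cite{Uhl}.

\item {\bf Stable instances.}
Following \cite{BL}, stable instances have been studied for cut and
clustering problems. For example, Max Cut on $n$ vertices is tractable at
stability of order $\sqrt{\log n}\log\log n$ \cite{MMV}.
We know of no earlier treatment of Problem~\ref{Prob: main}.
\end{itemize}

\subsection{Comparison with Earlier Methods}

We translate the earlier methods into our setting, taking $\rank(\M)=r$.

ER returns exactly $\SC^*$ if and only if $\mu(\K)<1$. Sufficiency is
\cite[Corollary~1]{Miz}. For necessity, if no other point is on the boundary,
the MVEE is that of the basis vectors, which is the unit ball in their
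coordinates. By (\ref{Eq: chain}), stability $\sqrt r$ suffices. A single
weight vector with all entries $1/\sqrt r$ shows that less does not.

Exchanges of few columns can fail completely. Let $\K=\nu\bm H/\sqrt r$ for
a Hadamard matrix $\bm H$. The complement of $\SC^*$ has weight matrix
$\bm H^\top/(\nu\sqrt r)$, whose $j$-by-$j$ minors are at most
$(j/(\nu^2r))^{j/2}$ in absolute value. All its indices are wrong, yet no
exchange of at most $\nu^2r$ columns increases its volume.

The approximation ratio of \cite{Nik} bounds the number of wrong indices by
about $r/(2\ln\gamma)$, against $r\exp(-\gamma^2/300)$ for EE.
The best exact guarantee that we can extract from the literature comes from
\cite{MNT}, although it is not stated there. Using their $O(\log r)$
approximation to look for exchanges, which amounts to using only $\Phi_1$,
handles stability of order $\log r$. That argument loses the logarithm even
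when $\beta(\K)$ is small.

\begin{table}[h]
\centering
\caption{Order of the stability required when $\rank(\M)=r$.}
\begin{tabular}{|l|l|}
\hline
ER returns $\SC^*$ & $\Theta(r^{1/2})$\\
Exchanges of at most $j$ columns & $\Omega((r/j)^{1/2})$\\
The output of ER contains $\SC^*$ (Theorem~\ref{Theo: filter})
 & $\Theta(r^{1/4})$\\
Exchanges derived from \cite{MNT} & $O(\log r)$\\
\hline
EE (Corollary~\ref{Coro: exact}) & $O(\sqrt{\log r})$\\
EE when $\beta(\K)=O(1)$ (Theorem~\ref{Theo: main}) & $O(1)$\\
\hline
\end{tabular}
\end{table}

\section{Review of Volumes, Minors and Singular Values}\label{Sec: review}

The four lemmas in this section are known. We include short proofs in the
form needed later. The first describes the effect of an exchange;
see \cite{GE} for part b.

\begin{lemm}\label{Lemm: exchange}
Let $\SC$ be a basic set and $\T=\T(\SC)$.
\begin{enumerate}
\item[a)] If $\IC\subseteq\SC$ and $\JC\subseteq\bar\SC$ have equal size, then
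$\vol((\SC\setminus\IC)\cup\JC)\ge|\det\T_{\IC\JC}|\vol(\SC)$.
Equality holds if $\rank(\M)=r$.
\item[b)] For $i\in\SC$ and $j\in\bar\SC$, let $a_i$ be the 2-norm of row $i$
of $\M(\SC)^+$, and let $c_j$ be the distance of column $j$ of $\M$ from the
range of $\M(\SC)$. Then
$\vol((\SC\setminus\{i\})\cup\{j\})^2=(T_{ij}^2+a_i^2c_j^2)\vol(\SC)^2$.
\end{enumerate}
\end{lemm}
\begin{proof}
a) Project all columns orthogonally onto the range of $\M(\SC)$. No volume
increases, and nothing changes if the rank is $r$. Up to order, the projected
matrix is $\M(\SC)(\I,\T)$, for which the volume ratio is
$|\det\T_{\IC\JC}|$.

b) The squared distances of columns $i$ and $j$ from the range of
$\M(\SC\setminus\{i\})$ are $a_i^{-2}$ and $T_{ij}^2a_i^{-2}+c_j^2$.
The squared volumes are in the same ratio.
\end{proof}

The function $\beta$ is a norm \cite{LSS}. From its definition,
$\beta(\T)\le\mu(\T)$, and $\beta$ does not increase when we take a submatrix
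or append zero rows and columns.

\begin{lemm}\label{Lemm: beta}
For $(\p,\q)\in\DC$, we have $\|\T[\p,\q]\|_*\le\beta(\T)$.
Every $k$-by-$k$ submatrix of $\T$ has trace norm at most $k\beta(\T)$ and
determinant at most $\beta(\T)^k$ in absolute value.
\end{lemm}
\begin{proof}
For an optimal factorization $\T=\U\V$,
\[
 \|\T[\p,\q]\|_*\le\|\diag(\p)^{1/2}\U\|_F\,\|\V\diag(\q)^{1/2}\|_F
 \le\beta(\T).
\]
For the rest, take $\p$ and $\q$ uniform on the rows and columns of the
submatrix, and apply the arithmetic--geometric mean inequality to its
singular values.
\end{proof}

\begin{lemm}\label{Lemm: minor}
Let $(\p,\q)\in\DC$, $1\le s\le\min\{r,\ell\}$ and
$\tau=\sigma_s(\T[\p,\q])$. There are sets $\IC,\JC$ of size $s$ with
\[
 |\det\T_{\IC\JC}|\ge s!\,\tau^s\ge\eu\,(s\tau/\eu)^s .
\]
In particular, if all $s$-by-$s$ minors of $\T$ are at most $\nu^s$ in
absolute value, then $\tau\le\eu\nu/s$.
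\end{lemm}
\begin{proof}
By the Cauchy--Binet formula, the sum
\begin{equation}\label{Eq: CB}
 \sum_{|\IC|=|\JC|=s}\p^{\IC}\q^{\JC}(\det\T_{\IC\JC})^2
\end{equation}
is the $s$th elementary symmetric function of the squared singular values of
$\T[\p,\q]$. Hence it is at least $\tau^{2s}$. The coefficients
$\p^{\IC}\q^{\JC}$ add up to $E_s(\p)E_s(\q)\le(s!)^{-2}$. If $\tau>0$,
any pair whose squared minor is at least the weighted average satisfies the
first inequality. The second is the standard bound $s!\ge\eu(s/\eu)^s$.
\end{proof}

\begin{lemm}\label{Lemm: concave}
The function $\Phi_s$ of (\ref{Eq: Phi}) is concave on $\DC$.
\end{lemm}
\begin{proof}
By Mirsky's theorem, $\sum_{j\ge s}\sigma_j(\X)$ is the trace-norm distance
from $\X$ to the matrices of rank less than $s$. Also, $\|\Y\|_*$ is the
minimum of $\frac12(\|\U\|_F^2+\|\V\|_F^2)$ over all $\Y=\U\V$.
For positive $\p$ and $\q$, undoing the diagonal scaling gives
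\[
 \Phi_s(\p,\q)=\min_{\rank(\T-\U\V)<s}\
 \frac12\Big(\sum_ip_i\|\u_i\|_2^2+\sum_jq_j\|\bm v_j\|_2^2\Big),
\]
where $\u_i$ are the rows of $\U$ and $\bm v_j$ are the columns of $\V$.
This is a minimum of linear functions. Continuity extends concavity to
the boundary.
\end{proof}

We will also use Weyl's inequalities \cite[Theorem~3.3.16]{HJ},
\begin{equation}\label{Eq: Weyl}
 \sigma_{i+j-1}(\X+\Y)\le\sigma_i(\X)+\sigma_j(\Y),\qquad
 \sigma_{i+j-1}(\X\Y)\le\sigma_i(\X)\,\sigma_j(\Y).
\end{equation}

\section{Description and Analysis of Ellipsoidal Exchange}
\label{Sec: analysis}

Algorithm~\ref{Alg: EE} states EE. It is given neither $\nu$, $\beta$ nor
the noise level.

\begin{algorithm}
\caption{Ellipsoidal Exchange (EE)}\label{Alg: EE}
\textbf{Input:} $\M\in\Real^{d\times m}$ and $r\le\rank(\M)$.\\
\textbf{Output:} $\SC$.
\begin{enumerate}
\item[\textbf{1:}] Choose any basic set $\SC$.
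\item[\textbf{2:}] Let $\T=\T(\SC)$. For each $s=1,\ldots,\min\{r,\ell\}$,
find $(\p,\q)\in\DC$ with $\Phi_s(\p,\q)\ge\max_{\DC}\Phi_s-1$, and compute
a pair $(\IC,\JC)$ as in Lemma~\ref{Lemm: minor}.
\item[\textbf{3:}] Examine these pairs and all pairs $(\{i\},\{j\})$ with
$i\in\SC$ and $j\in\bar\SC$. If one of them satisfies
$\vol((\SC\setminus\IC)\cup\JC)>2\vol(\SC)$, make that exchange and go to
Step~2. Otherwise, return $\SC$.
\end{enumerate}
\end{algorithm}

\subsection{Correctness for a Stable Matrix}

Fix a basic set $\SC^*$ with parameter $\nu$, and let $\K=\T(\SC^*)$.
By Lemma~\ref{Lemm: exchange}-a and (\ref{Eq: nu}),
\begin{equation}\label{Eq: minors}
 \mbox{every $j$-by-$j$ minor of $\K$ is at most $\nu^j$ in absolute value.}
\end{equation}
Let $\SC$ be the output of EE and $\T=\T(\SC)$. Suppose that $\SC\ne\SC^*$,
which implies $\nu>0$. In the two lemmas below,
\[
 \IC=\SC\setminus\SC^*,\quad \JC=\SC^*\setminus\SC,\quad
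 \SC_0=\SC\cap\SC^*,\quad k=|\IC|=|\JC|\ge1 .
\]
Projecting the data onto the ranges of the two sets gives
\begin{equation}\label{Eq: two}
 \M=\M(\SC)\W+\D=\M(\SC^*)\W^*+\D^*,
\end{equation}
where $\W=\M(\SC)^+\M$ and $\W^*=\M(\SC^*)^+\M$. Thus, $\W(\SC)=\I$ and
$\W(\bar\SC)=\T$, while $\W^*(\SC^*)=\I$ and the other columns of $\W^*$
form $\K$.

The first lemma shows that the wrong indices produce many large singular
values. If $\rank(\M)=r$, the block $\T_{\IC\JC}$ is the inverse of
$\K_{\JC\IC}$. In general, the single exchanges in Step~3 ensure that it is
an approximate inverse on at least one side.

\begin{lemm}\label{Lemm: signal}
If $\nu\le10^{-4}$ and $t=\lceil k/3\rceil$, then
$\sigma_t(\T_{\IC\JC})\ge1/(10\nu)$.
\end{lemm}
\begin{proof}
Multiply the first expression in (\ref{Eq: two}) by $\M(\SC^*)^+$ and keep
the rows and columns in $\JC$. Since $\W^*_{\JC\SC_0}=\0$, we obtain the
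first identity below. The second follows by symmetry.
\begin{equation}\label{Eq: inverse}
 \I=\K_{\JC\IC}\T_{\IC\JC}+(\M(\SC^*)^+\D)_{\JC\JC},\qquad
 \I=\T_{\IC\JC}\K_{\JC\IC}+(\M(\SC)^+\D^*)_{\IC\IC}.
\end{equation}
Let $a$ and $a^*$ be the largest row norms of $\M(\SC)^+$ and $\M(\SC^*)^+$.
Let $c$ and $c^*$ be the largest column norms of $\D$ and $\D^*$.
The trace norm of a product is at most the product of the Frobenius norms.
So the two remainders in (\ref{Eq: inverse}) have trace norms at most
$ka^*c$ and $kac^*$.

Lemma~\ref{Lemm: exchange}-b gives $a^*c^*\le\nu$ by (\ref{Eq: nu}), and
$ac\le2$ because EE stopped. Hence, $(a^*c)(ac^*)\le2\nu$, and one of the
remainders, say $\Z$, satisfies $\|\Z\|_*\le k\sqrt{2\nu}$. For this one,
\[
 \sigma_t(\Z)\le\|\Z\|_*/t\le3\sqrt{2\nu}<0.05 .
\]
Next, apply Lemma~\ref{Lemm: minor} to $\K$, with weights $1/k$ on the rows
in $\JC$ and the columns in $\IC$. By (\ref{Eq: minors}),
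$\sigma_t(\K_{\JC\IC})\le\eu\nu k/t\le3\eu\nu$. Since $3t-2\le k$,
applying (\ref{Eq: Weyl}) to the identity containing $\Z$ gives
\[
 1=\sigma_{3t-2}(\I)
 \le\sigma_t(\K_{\JC\IC})\,\sigma_t(\T_{\IC\JC})+\sigma_t(\Z)
 \le3\eu\nu\,\sigma_t(\T_{\IC\JC})+0.05 .
\]
The claim follows from $0.95/(3\eu)>1/10$.
\end{proof}

The second lemma bounds the later singular values for all weights at once.

\begin{lemm}\label{Lemm: tail}
For every $(\p,\q)\in\DC$,
\[
 \sum_{j>3k}\sigma_j(\T[\p,\q])\le\min\{\beta(\K),\ \eu\nu\ln(r/k)\}.
\]
\end{lemm}
\begin{proof}
If $k=r$, the sum is zero. Otherwise, let $\R=\M(\SC_0)^+\M$. The columns of
both $\D$ and $\D^*$ are orthogonal to the range of $\M(\SC_0)$.
Multiplying (\ref{Eq: two}) by $\M(\SC_0)^+$ therefore gives
\begin{equation}\label{Eq: rank}
 \W_{\SC_0}+\R(\IC)\W_{\IC}=\W^*_{\SC_0}+\R(\JC)\W^*_{\JC}.
\end{equation}
Let $\K'$ have the same row and column indices as $\T$, agree with $\K$ on
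the rows in $\SC_0$ and the columns outside $\SC\cup\SC^*$, and be zero
elsewhere. Restrict (\ref{Eq: rank}) to the columns in $\bar\SC$, and recall
that $\W^*_{\SC_0\JC}=\0$. We see that each row of $\T-\K'$ with index in
$\SC_0$ is a combination of the $2k$ rows of $\W_{\IC\bar\SC}$ and
$\W^*_{\JC\bar\SC}$. The remaining rows of $\T-\K'$ are those of
$\W_{\IC\bar\SC}$. Hence, $\rank(\T-\K')\le2k$, and (\ref{Eq: Weyl}) yields
\[
 \sum_{j>3k}\sigma_j(\T[\p,\q])\le\sum_{j>k}\sigma_j(\K'[\p,\q]).
\]
The matrix $\K'$ is a submatrix of $\K$ padded with zeros. By
Lemma~\ref{Lemm: beta}, the right-hand side is at most $\beta(\K)$.
By (\ref{Eq: minors}) and Lemma~\ref{Lemm: minor}, it is also at most
$\sum_{j=k+1}^r\eu\nu/j\le\eu\nu\ln(r/k)$.
\end{proof}

Comparing the two lemmas gives the main result.

\begin{theo}\label{Theo: main}
Let $\SC^*$ be a basic set of $\M$ with $\nu\le10^{-4}$, and let
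$\K=\T(\SC^*)$. If the output $\SC$ of Algorithm~\ref{Alg: EE} differs from
$\SC^*$, then
\[
 |\SC\setminus\SC^*|<r\exp\Big(-\frac1{300\nu^2}\Big)
 \qquad\mbox{and}\qquad \nu\,\beta(\K)>\frac1{100}.
\]
\end{theo}
\begin{proof}
Let $t=\lceil k/3\rceil$ and $s=\lceil t/2\rceil$. Then
$s\le k\le\min\{r,\ell\}$, $k\le6s$, and $t-s+1\ge k/6$. Put weights $1/k$
on the rows in $\IC$ and the columns in $\JC$. By Lemma~\ref{Lemm: signal},
\[
 \max_{\DC}\Phi_s\ge\frac1k\sum_{j=s}^t\sigma_j(\T_{\IC\JC})
 \ge\frac1{60\nu}.
\]
Let $(\p,\q)$ be the point found for this $s$ in the last execution of
Step~2, and let $\tau=\sigma_s(\T[\p,\q])$. If $s\tau\ge\eu$, then by
Lemmas~\ref{Lemm: minor} and~\ref{Lemm: exchange}-a, the corresponding
exchange multiplies the volume by at least $\eu>2$. Since EE stopped,
$s\tau<\eu$. The terms of $\Phi_s(\p,\q)$ with $j\le3k$ thus add up to at
most $3k\tau\le18s\tau<49$. Lemma~\ref{Lemm: tail} now gives
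\[
 \min\{\beta(\K),\ \eu\nu\ln(r/k)\}>\Phi_s(\p,\q)-49
 \ge\frac1{60\nu}-50>\frac1{100\nu},
\]
where we used $50\le1/(200\nu)$. Both claims follow, since $100\eu<300$.
\end{proof}

\begin{coro}\label{Coro: exact}
Algorithm~\ref{Alg: EE} solves Problem~\ref{Prob: main} whenever
$\gamma\ge\max\{10^4,\sqrt{300\ln r}\}$.
\end{coro}

\subsection{Robustness for a Noisy Matrix}

We return to the model (\ref{Eq: model}), with no sign or normalization
condition on $\F$ and $\K$. Let $\SC^*$ index the basis vectors, and write
$\N\Pib^{-1}=(\N^{(1)},\N^{(2)})$, so that
$\wt\F=\M(\SC^*)=\F+\N^{(1)}$. The other columns are $\wt\F\K+\wt\N$ with
$\wt\N=\N^{(2)}-\N^{(1)}\K$. The next lemma controls both parameters of
$\SC^*$ in the noisy matrix.

\begin{lemm}\label{Lemm: noise}
Suppose that $\wt\sigma=\sigma_r(\wt\F)>0$, and let
$\rho=\mu(\wt\N)/\wt\sigma$. Then $\beta(\T(\SC^*))\le\beta(\K)+\rho$ and
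$\nu\le\beta(\K)+2\rho$.
\end{lemm}
\begin{proof}
Let $\wt\K=\T(\SC^*)=\K+\wt\F^+\wt\N$. The first claim holds because
$\beta$ is a norm and $\beta(\wt\F^+\wt\N)\le\mu(\wt\F^+\wt\N)\le\rho$.

Let $\bm P=\I-\wt\F\wt\F^+$. Then $\M=\B\M'$ for
\[
 \B=(\wt\F,\ \wt\sigma\bm P),\qquad
 \M'=\begin{pmatrix}\I&\wt\K\\ \0&\bm P\wt\N/\wt\sigma\end{pmatrix}\Pib .
\]
The $r$ largest singular values of $\B$ are those of $\wt\F$, and their
product is $\vol(\SC^*)$. Hence, $\vol(\SC)/\vol(\SC^*)$ is at most the
volume of $\M'(\SC)$. Write $\SC=(\SC^*\setminus\IC)\cup\JC$ with
$\IC\subseteq\SC^*$, $\JC\cap\SC^*=\emptyset$ and $|\IC|=|\JC|=k$.
After projecting out the unit vectors indexed by $\SC^*\setminus\IC$, this
volume is the product of the $k$ singular values of
\[
 \begin{pmatrix}\wt\K_{\IC\JC}\\ \bm P\wt\N(\JC)/\wt\sigma\end{pmatrix}.
\]
The upper block has trace norm at most $k(\beta(\K)+\rho)$ by
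Lemma~\ref{Lemm: beta}, and the lower block has trace norm at most $k\rho$.
So the product is at most $(\beta(\K)+2\rho)^k$.
\end{proof}

\begin{theo}\label{Theo: noise}
Let $\M$ be of the form (\ref{Eq: model}) with $\beta(\K)<10^{-4}$, and set
\[
 \epsilon=\frac{\sigma_r(\F)\,(10^{-4}-\beta(\K))}{3\,(1+\mu(\K))}.
\]
If $\|\N\|_2\le\epsilon$, Algorithm~\ref{Alg: EE} returns $\SC^*$.
In particular, its output satisfies $\|\M(\SC)-\F\|_2\le\epsilon$ up to the
order of the columns.
\end{theo}
\begin{proof}
We have $\wt\sigma\ge\sigma_r(\F)-\epsilon\ge\frac23\sigma_r(\F)$ and
$\mu(\wt\N)\le\epsilon(1+\mu(\K))$. Thus, $2\rho\le10^{-4}-\beta(\K)$.
By Lemma~\ref{Lemm: noise}, both $\nu$ and $\beta(\T(\SC^*))$ are at most
$10^{-4}$. Their product is below $1/100$, so Theorem~\ref{Theo: main}
gives $\SC=\SC^*$.
\end{proof}

The proof uses only $\|\N^{(1)}\|_2\le\epsilon$ and
$\mu(\N^{(2)})\le\epsilon$, so the noise on the non-basis columns may be
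bounded column by column. Theorem~2 of \cite{Miz} gives the noise level
$\sigma_r(\F)(1-\mu(\K))/4$ for normalized separable matrices. Neither
theorem contains the other. Ours has a much smaller constant, but it allows
$\mu(\K)$ to be of order $\sqrt r$.

\section{Implementation in Polynomial Time}\label{Sec: implementation}

\begin{prop}
For rational $\M$, Algorithm~\ref{Alg: EE} can be implemented in
deterministic polynomial time in the bit model.
\end{prop}
\begin{proof}
After clearing a common denominator, $\vol(\SC)^2$ is a positive integer of
polynomial bit length for every basic set. Each exchange multiplies it by
more than four, so there are polynomially many exchanges. Each $\T(\SC)$ is
rational and has polynomial size. It remains to implement Step~2.

{\it Maximization.} By Lemma~\ref{Lemm: concave}, the set
\[
 \{(\p,\q,y):(\p,\q)\in\DC,\ -1\le y\le\Phi_s(\p,\q)\}
\]
is convex. It contains $\DC\times[-1,0]$, and hence an explicit ball, and
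$y\le\|\T\|_*$ on it. The squared singular values of $\T[\p,\q]$ are the
eigenvalues of the matrix
\begin{equation}\label{Eq: rational}
 \diag(\p)\,\T\,\diag(\q)\,\T^\top .
\end{equation}
So $\Phi_s$ can be evaluated at rational points to any number of bits, and
weak membership in the set can be decided, in polynomial time. For a convex
body with known inner and outer balls, weak optimization reduces in
polynomial time to weak membership \cite[Section~4.3]{GLS}. The resulting
point can be moved into $\DC$ with negligible loss, because changing each
coordinate by at most $\delta$ within $\DC$ changes $\Phi_s$ by at most
$2\sqrt\delta\,\|\T\|_*$. Polynomially many bits therefore give additive
error at most $1$.

{\it Rounding.} We use conditional expectations, as in \cite{DR,Nik}.
If the sum (\ref{Eq: CB}) is zero, any pair will do. Otherwise, draw
$(\IC,\JC)$ with probability proportional to $\p^{\IC}\q^{\JC}$. Decide for
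one index after another whether it is included, always choosing a branch of
positive probability that does not lower the conditional mean of
$(\det\T_{\IC\JC})^2$. The final pair is at least average, as
Lemma~\ref{Lemm: minor} requires.

These means are computable exactly. Up to sign, (\ref{Eq: CB}) is a
coefficient of the characteristic polynomial of (\ref{Eq: rational}).
To exclude an index, set its weight to zero. To force $h$ indices to be
included, multiply their weights by a variable $x$ and extract the
coefficient of $x^h$ by interpolation. The same procedure applies to the
denominator $E_s(\p)E_s(\q)$.
\end{proof}

\section{Limits on Basis Identification}\label{Sec: limits}

\subsection{Ellipsoidal Rounding as a Filter}

Let $\rank(\M)=r$. The output of ER is unchanged by injective linear maps,
so we may take $\M=(\I,\K)$, with columns $\x_1,\ldots,\x_m$. Let the MVEE be
$\{\x:\x^\top\L\x\le1\}$. By its optimality conditions
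\cite[Section~3]{Miz}, there are multipliers $z_i\ge0$, vanishing at the
interior points, such that $\L^{-1}=\Omega=\sum_iz_i\x_i\x_i^\top$.
They satisfy
\begin{equation}\label{Eq: John}
 \sum_iz_i=r,\qquad z_i\le1,\qquad
 (\y^\top\x_i)^2\le\y^\top\Omega\y\quad\mbox{for all }\y .
\end{equation}
These follow, respectively, from taking the trace of $\L\Omega$, from
$z_i\x_i\x_i^\top\preceq\Omega$, and from the Cauchy--Schwarz inequality.

\begin{theo}\label{Theo: filter}
Let $\rank(\M)=r$.
\begin{enumerate}
\item[a)] If $4r\nu^4<1$, the output of ER contains $\SC^*$.
\item[b)] For every integer $n\ge2$, there is a matrix with $r=12n^4+1$,
$\nu=1/n$ and $\beta(\K)\le2/n$ for which ER discards a basis vector.
\end{enumerate}
\end{theo}
\begin{proof}
a) Let $\z'$ and $\z''$ collect the multipliers inside and outside $\SC^*$,
and let $w=\|\z''\|_1$. The diagonal entries of $\L$ are at most $1$, so
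$\det\Omega\ge1$ by Hadamard's inequality. We have
$E_j(\z'')\le w^j/j!\le2^j\eu^{w/2}$. The Cauchy--Binet formula gives
\[
 1\le\det\Omega\le\sum_{j=0}^rE_{r-j}(\z')E_j(\z'')\nu^{2j}
 \le\eu^{w/2}\prod_{i\in\SC^*}(z_i+2\nu^2)\le\exp(2r\nu^2-w/2),
\]
where the last step uses $x\le\eu^{x-1}$ and $\|\z'\|_1=r-w$. Hence,
$w\le4r\nu^2$. For $i\in\SC^*$, take $\y=\e_i$ in (\ref{Eq: John}). Then
$1\le z_i+\nu^2w\le z_i+4r\nu^4$. So $z_i>0$, and $\e_i$ is on the boundary.

b) Let $h=2n^2$. Use one coordinate numbered $0$ and $3h$ groups of $h$
further coordinates. Let $\u_g$ be the indicator vector of group $g$, and let
$\K$ have the columns $\k_g=(\e_0+\u_g)/n$. One row of $n\K$ consists of ones,
and the others are unit vectors. So all minors of $n\K$ are $0$ or $\pm1$,
and $\nu=1/n$. Splitting off row $0$ gives $\beta(\K)\le2/n$.

Consider the MVEE of all columns except $\e_0$; these still span $\Real^r$.
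Let $w_g$ be the multiplier of $\k_g$. Applying (\ref{Eq: John}) to $\k_g$
with $\y=\u_g$ gives $h^2/n^2\le h+w_gh^2/n^2$, so $w_g\ge1/2$. Applying it
to $\e_i$ with $\y=\e_i$ gives $z_i\ge1-1/n^2\ge3/4$ for every coordinate
$i\ne0$. If $\x=\sum_ic_i\x_i$, then $\x^\top\L\x\le\sum_ic_i^2/z_i$ by the
Cauchy--Schwarz inequality. Since $\e_0=\frac1{3h}\sum_g(n\k_g-\u_g)$,
\[
 \e_0^\top\L\e_0\le\frac1{3h}\Big(2n^2+\frac{4h}3\Big)=\frac79 .
\]
Thus, this ellipsoid is also the MVEE of all the columns, and $\e_0$ lies in
its interior.
\end{proof}

In part b, no selection from the output of ER can recover the basis.
EE recovers it for all $n\ge10^4$ by Theorem~\ref{Theo: main}.

\subsection{Computational Hardness}

We first show that condition (\ref{Eq: ball}) is on the boundary of
tractability. As in \cite{CM}, the reduction is from exact cover by 3-sets.

\begin{theo}\label{Theo: ball}
For rational $\M\in\Real^{r\times m}$ of rank $r$, it is NP-hard to
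distinguish the following cases.
\begin{enumerate}
\item[a)] Some basic set has all its weight vectors in the intersection of
the closed unit ball and $(-1,1)^r$.
\item[b)] No basic set has all its weight vectors in $(-1,1)^r$.
\end{enumerate}
Hence, for every $p\in(2,\infty]$, it is NP-hard to decide whether some basic
set has all its weight vectors of $p$-norm less than $1$.
\end{theo}
\begin{proof}
Take a family of distinct triples whose union is $\{1,\ldots,r\}$. For each
triple, place the orthonormal vectors $\frac13(-1,2,2)$, $\frac13(2,-1,2)$
and $\frac13(2,2,-1)$ on its coordinates. Call these vectors candidates.
No two are parallel. Candidates from distinct intersecting triples are never
orthogonal. This is clear for one common coordinate, and for two, the inner
product is $5/9$, $-4/9$, $2/9$ or $8/9$. For each ordered pair of distinct
non-orthogonal candidates $\a,\b$, form the test vector
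$\a-(\a^\top\b)\b$, which has norm less than $1$. Let $\M$ consist of the
candidates and two copies of each test vector.

An exact cover gives an orthonormal basis of candidates, for which a holds.
Conversely, suppose that a basic set has all its weights in $(-1,1)$.
It contains no test vector, since the second copy would have a weight $1$.
It contains no non-orthogonal candidates $\a,\b$, since their test vector
would have weight $1$ on $\a$. Its triples are therefore pairwise equal or
disjoint. They cover all coordinates because the set spans $\Real^r$.

The last assertion holds because $\|\k\|_2\le1$ and $\|\k\|_\infty<1$ imply
$\|\k\|_p<1$.
\end{proof}

For Problem~\ref{Prob: main}, we use the hardness of stable satisfiability.
It was derived by Friggstad, Khodamoradi and Salavatipour \cite{FKS} from
the Valiant--Vazirani theorem and a hypothesis that Paradise \cite{Par}
later proved. There are constants $b$ and $\alpha>0$ such that, unless
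$\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the satisfying
assignment of every 3CNF formula with the following properties. Each variable
occurs in at most $b$ clauses, there is a unique satisfying assignment $x^*$,
and every assignment differing from $x^*$ in $h$ variables violates at least
$\alpha h$ clauses.

\begin{theo}\label{Theo: hard}
There is a constant $\gamma_0>1$ such that Problem~\ref{Prob: main} with
$\gamma=\gamma_0$ has no polynomial-time algorithm unless
$\mathrm{NP}=\mathrm{RP}$, even for $0$--$1$ matrices.
\end{theo}
\begin{proof}
Take such a formula, with $r$ clauses. Form the usual conflict graph: it has
a vertex for each clause and each satisfying assignment of that clause's
variables, and two vertices are adjacent if they disagree on a variable.
Its degrees are at most $\Delta=21b$. The $r$ vertices agreeing with $x^*$
form an independent set $\SC^*$, from which $x^*$ can be read.

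Let $\SC$ be an $r$-set spanning $f$ edges. Deleting at most $f$ vertices
leaves an independent set, which extends to an assignment violating at most
$f$ clauses. That assignment differs from $x^*$ in at most $f/\alpha$
variables. Hence, $|\SC\setminus\SC^*|\le(1+b/\alpha)f$.

Let $\M$ be the edge--vertex incidence matrix, with extra rows containing
a single $1$ so that each column has $2\Delta$ ones. Then
$\M^\top\M=2\Delta\I+\A$ for the adjacency matrix $\A$. The eigenvalues
$\lambda_i$ of $\A_{\SC\SC}/(2\Delta)$ lie in $[-\frac12,\frac12]$. Their sum
is zero, and the sum of their squares is $f/(2\Delta^2)$. Since
$\ln(1+\lambda)\le\lambda-\lambda^2/4$ on this interval,
\[
 \frac{\vol(\SC)}{\vol(\SC^*)}=\prod_i(1+\lambda_i)^{1/2}
 \le\exp\Big(-\frac f{16\Delta^2}\Big).
\]
Therefore, $\nu\le\exp(-1/(16\Delta^2(1+b/\alpha)))$, which is a constant
less than $1$.
\end{proof}

\section{Concluding Remarks}\label{Sec: concluding}

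Up to a constant factor, the unit ball in the analysis of ellipsoidal
rounding can be replaced by any unknown origin-centered ellipsoid inside the
cube. With no assumption on the shape of the weights, stability of order
$\sqrt{\log r}$ makes the maximum-volume set computable in polynomial time.
A single MVEE achieves neither result, even as a filter.

Two gaps remain. We do not know whether a large absolute constant $\gamma$
suffices for Problem~\ref{Prob: main}. The logarithm enters only through the
harmonic sum in Lemma~\ref{Lemm: tail}. We also do not know whether
$10^{-4}$ in Theorem~\ref{Theo: noise} can be replaced by $1$, perhaps with
another algorithm. By (\ref{Eq: chain}), the noiseless basis is the unique
set of maximum volume as soon as $\beta(\K)<1$.

\end{document}
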